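# Universal Distributed Sensing of Sparsely Filtered Signals by Continuous Sensors: The Roles of Polarity and Signal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sensors observe the input and the output of an unknown circular filter of length $N$ with at most $K$ taps. Roy, Hormati, Lu and Vetterli showed that fixed linear sensors need $2N$ measurements to recover every such pair. We study fixed sensors that are continuous but possibly nonlinear. Exact recovery still needs $2N$ measurements, because a filter $h$ can be confused with $-h$. If this one confusion is tolerated, or excluded by prior knowledge such as positive taps, then

$$N+28K^2N/p+10\sqrt{KN}$$

Lipschitz measurements suffice for all signals, where $p$ is the smallest prime factor of $N$. This is $N+o(N)$ when $K^2/p\to0$, whereas linear sensors need $2N$ even for positive taps. The dependence on $p$ is unavoidable: each sensor must take at least $N/p$ measurements, even if the other sends its whole signal. The construction is an existence proof and gives no efficient decoder.

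**Index Terms:** Borsuk–Ulam Theorem, Distributed Sensing, Nonlinear Measurements, Sparse Filtering, Universal Recovery

## 1. Introduction

Suppose that one sensor records a signal and another records its image under an unknown sparse filter. The sensors do not communicate, and a central decoder must recover both signals. Roy, Hormati, Lu and Vetterli [1] found that $N+2K+1$ linear measurements recover almost all pairs, but that recovering all pairs takes $2N$. Their journal paper [2] likewise concludes that the correlation helps only in the almost sure setting. We ask how much of this obstruction remains when the sensors are only required to be continuous.

Continuous measurements are classical in approximation theory, where the Borsuk–Ulam theorem supplies lower bounds [3]. Adaptivity can defeat such bounds [4], but our sensors are fixed. When one signal is known at the decoder, our problem is a continuous version of Witsenhausen's graph coloring problem [5]. Our construction uses generic polynomial maps and a dimension count for periodic points, as in [6]. It also uses the principle that generic maps have few simultaneous coincidences [7]. Separating the remaining coincidences resembles lifting a map to an embedding [8], although our target dimension is far below the source dimension. We know of no earlier published result on continuous nonlinear sensors for the model of [1].

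The first contribution is a set of lower bounds. The $2N$ bound extends to all continuous distributed sensors, while a continuous centralized sensor needs at most $N+4KN/p$ measurements. Distribution therefore costs a factor approaching two when $K/p\to0$. For linear sensors it costs nothing [1].

The second and main contribution shows that, when $K^2/p\to0$, this factor of two is due entirely to the sign of the filter. We construct Lipschitz sensors with $N+o(N)$ measurements that confuse two signals only if their filters are opposite. No input is excluded, and the filters may be ill-conditioned or singular. For fixed $K$ and composite $N$, our bounds also determine the order of the number of measurements that one sensor needs when the other sends everything. It is $\Theta(N/p)$.

Section 2 sets up the problem and Section 3 proves the lower bounds. Section 4 gives the sensing scheme, whose main component is constructed in Section 5. Section 6 concludes.

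## 2. Signal Model and Problem Statement

### 2.1. Correlation Model

Let $N\ge2$ and $1\le K\le N$. Throughout, $p$ is the smallest prime factor of $N$ and
$$q=N/p .$$
We write $*$ for circular convolution and $Z$ for the DFT of a vector $z$. The number of nonzero entries of $Z$ is denoted by $s(z)$.

**Definition 1 (Filter Classes).** Let $\Sigma$ be the set of nonzero vectors in $\mathbb R^N$ with at most $K$ nonzero entries (taps). For $\mathcal H\subseteq\Sigma$, put
$$\mathcal X(\mathcal H)=\{(x,h*x):x\in\mathbb R^N,\ h\in\mathcal H\}.$$
The class $\mathcal H$ is *polarized* if it contains no pair $h,-h$.

The model of [1] is the class $\mathcal H_K$ of filters with exactly $K$ taps. Its subclass $\mathcal H_K^+$ of filters with positive taps is polarized. So is the class of all filters in $\Sigma$ whose first nonzero tap is positive.

The arithmetic of $N$ enters through an uncertainty principle of Meshulam [9], due to Tao [10] for prime $N$.

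**Lemma 1.** *If $a\in\mathbb C^N$ is nonzero and has at most $k$ taps, then its DFT has at most $(k-1)q$ zeros.*

*Proof.* We may assume that $a$ has exactly $k$ taps. By [9], if $d_1\le k\le d_2$ for consecutive divisors $d_1<d_2$ of $N$, then $s(a)\ge N(d_1+d_2-k)/(d_1d_2)$. For $k\le p$, take $d_1=1$ and $d_2=p$. For $k>p$ the claim is trivial. ∎

### 2.2. Continuous Sensing and Problem Statement

Sensor $i$ applies a fixed continuous map $F_i:\mathbb R^N\to\mathbb R^{M_i}$ to its own signal $x_i$. Some regularity is needed, since otherwise one real number could encode a whole vector.

**Definition 2 (Achievability).** A pair $(M_1,M_2)$ is *achievable for $\mathcal H$* if there are continuous sensors for which $(x_1,x_2)\mapsto(F_1(x_1),F_2(x_2))$ is injective on $\mathcal X(\mathcal H)$.

It is *achievable up to polarity* if there are continuous sensors with the following property. Whenever $h,h'\in\Sigma$ and two distinct signals $(x,h*x)$ and $(x',h'*x')$ have the same measurements, we have $h'=-h$.

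Sensors of the second kind recover every polarized class exactly. On all of $\mathcal X(\Sigma)$ they leave at most two candidates, since three nonzero filters cannot be pairwise opposite.

Polarity does not help linear sensors. The proof of [1, Proposition 1] forces $M_1,M_2\ge N$ as soon as the class contains two filters with invertible difference. The class $\mathcal H_K^+$ contains such a pair, namely $h$ and $2h$ for any $h$ with a dominant tap.

We address three questions.

1. Can continuous sensors go below $2N$ measurements for exact recovery?
2. Would a centralized continuous sensor do better?
3. What is achievable up to polarity?

## 3. Universal Recovery

We use two standard theorems [11]. The Borsuk–Ulam theorem says that a continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^M$, with $M<d$, identifies two antipodal points. Dold's theorem implies that a continuous equivariant map between spheres with free $\mathbb Z_p$-actions cannot decrease dimension.

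**Proposition 1.** *Let $(M_1,M_2)$ be achievable for a nonempty class $\mathcal H$. Then $M_1+M_2\ge N$, and the following hold.*

*(a) If $h,h'\in\mathcal H$ and $W=\{x:(h+h')*x=0\}$, then $M_1\ge\dim W$ and $M_2\ge\dim(h*W)$.*

*(b) If $\mathcal H$ contains an invertible filter and all its circular shifts, then $M_1,M_2\ge q$.*

*Proof.* The sum bound is the Borsuk–Ulam theorem on the subspace $\{(x,h*x)\}$, for a fixed $h\in\mathcal H$.

(a) For $x\in W$ we have $h'*x=-h*x$. Hence $(x,h*x)$, $(-x,h*x)$ and $(x,-h*x)$ all lie in $\mathcal X(\mathcal H)$. Thus $F_1$ separates antipodal points of $W$, and $F_2$ separates antipodal points of $h*W$. The Borsuk–Ulam theorem gives both bounds.

(b) Let $h$ be the invertible filter and let $\sigma$ be the shift by $q$. The group generated by $\sigma$ is $\mathbb Z_p$. It acts freely on the unit sphere of the subspace $\{z:\sum_{j<p}\sigma^jz=0\}$, which has dimension $(p-1)q$.

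For $z$ on this sphere, the $p$ signals $(\sigma^jz,h*z)$ are distinct elements of $\mathcal X(\mathcal H)$. So are the $p$ signals $(h^{-1}*z,\sigma^jz)$. Hence neither $F_i$ is constant on an orbit.

Subtract the mean from the tuple $(F_i(\sigma^jz))_{j<p}$ and normalize. This gives an equivariant map into the unit sphere of the zero-sum tuples in $(\mathbb R^{M_i})^p$, on which $\mathbb Z_p$ acts freely. Dold's theorem yields $(p-1)q\le(p-1)M_i$. ∎

**Corollary 1.**

*(i) A pair is achievable for $\mathcal H_K$ if and only if $M_1,M_2\ge N$.*

*(ii) Achievability for $\mathcal H_K^+$, and hence achievability up to polarity, requires $M_1,M_2\ge q$.*

*(iii) If $2K\le p$, achievability up to polarity requires $M_1\ge(2K-1)q$ and $M_2\ge Kq$.*

*Proof.* For (i), apply (a) with $h$ invertible and $h'=-h$; sufficiency is trivial. Part (ii) follows from (b).

For (iii), take the $2K$ coefficients of the real polynomial $\prod_{|j|<K}(w-e^{2\pi \mathrm{i}j/p})$ and place them at the delays $0,q,\dots,(2K-1)q$. The DFT of the resulting filter has $(2K-1)q$ zeros. Let $h$ consist of the first $K$ coefficients and $h'$ of the last $K$. These filters are nonzero and have disjoint supports, so $\{h,h'\}$ is polarized. In (a) we have $\dim W=(2K-1)q$. By Lemma 1, convolution with $h$ lowers dimension by at most $(K-1)q$. ∎

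A centralized sensor is not subject to (i).

**Proposition 2.** *There is a continuous map $\mathbb R^{2N}\to\mathbb R^{N+4Kq}$ that is injective on $\mathcal X(\Sigma)$.*

*Proof.* Let $\rho(x)$ be the minimum of $\|a*x\|$ over real unit vectors $a$ with at most $2K$ taps. This function is continuous. Let $V$ be a real $2K\times N$ Vandermonde matrix with distinct nodes, and put
$$D=\{(x,z):\rho(x)=0\}\cup\{(x,h*x):h\in\Sigma\cup\{0\}\}.$$

At a point $(x,z)\in D$ with $\rho(x)>0$, the filter $h$ is unique and $\|h\|\le\|z\|/\rho(x)$. Passing to convergent subsequences shows that $D$ is closed and that $h$ is continuous where $\rho>0$.

Define $\varphi=\rho(x)^2Vh$ where $\rho>0$, and $\varphi=0$ elsewhere on $D$. Since $\|\varphi\|\le\|V\|\rho(x)\|z\|$, this map is continuous on $D$. Extend it to $\mathbb R^{2N}$ by Tietze's theorem.

The sensor sends $x$, $\varphi(x,z)$ and the first $\min\{N,(2K-1)q\}$ samples of $z$. If $\rho(x)>0$, then $Vh$ determines $h$. Otherwise $s(x)\le(2K-1)q$ by Lemma 1. The spectrum of $z$ then lies in the known support of $X$, and the samples determine $z$ through a Vandermonde system. ∎

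## 4. Recovery up to Polarity

### 4.1. Distributed Sensing Scheme

Put
$$\mu=\big\lfloor 14K^2q+5\sqrt{KN}\big\rfloor .$$
The scheme rests on the following result, which is proved in Section 5.

**Theorem 1 (Separating Map).** *There is a Lipschitz map $g:\mathbb R^N\to\mathbb R^\mu$ such that, for all $a,a'\in\Sigma$ with $a'\ne-a$ and all $z,z'\in\mathbb R^N$,*
$$a*z=a'*z'\quad\text{and}\quad g(z)=g(z')\qquad\Longrightarrow\qquad z=z' .$$

As in [1], the sensors divide the spectrum between them. Given $0\le n\le N$, choose a set $P$ of $n$ frequencies that is closed under negation, and let $Q$ be its complement. Write $x^P$ and $x^Q$ for the projections of $x$ onto the two bands. They are described by $n$ and $N-n$ real numbers, respectively.

**Algorithm 1**

1. Sensor 1 sends $x_1^P$ and $g(x_1^Q)$.
2. Sensor 2 sends $x_2^Q$ and $g(x_2^P)$.
3. The decoder returns the signals of the model that are consistent with these measurements.

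Suppose that two signals $(x_1,x_2)$ and $(x_1',x_2')$ have the same measurements, and that their filters satisfy $h'\ne-h$.

- On $P$ the inputs agree, so $h'*x_2^P=h*x_2'^{\,P}$. Theorem 1 gives $x_2^P=x_2'^{\,P}$.
- On $Q$ the outputs agree, so $h*x_1^Q=h'*x_1'^{\,Q}$. Theorem 1 gives $x_1^Q=x_1'^{\,Q}$.

The two signals therefore coincide. The scheme uses $(n+\mu,\,N-n+\mu)$ measurements, and $g$ can be omitted on an empty band. This proves our main result.

**Theorem 2.** *For all $N$ and $K$, Lipschitz sensors achieve up to polarity the pairs $(N,\mu)$ and $(\mu,N)$, and every pair with*
$$M_1\ge\mu,\qquad M_2\ge\mu,\qquad M_1+M_2\ge N+2\mu .$$

If $K^2/p\to0$, then $\mu=o(N)$, and Theorem 2 meets the bound $M_1+M_2\ge N$ to first order. This covers prime $N$ with $K=o(\sqrt N)$. In this regime there is a dichotomy for nonempty classes $\mathcal H\subseteq\Sigma$:

- If $\mathcal H$ is polarized, the least total number of measurements is $N+o(N)$.
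- Otherwise it is $2N-o(N)$, because Proposition 1(a) and Lemma 1 give $M_1+M_2\ge2N-(K-1)q$.

For composite $N$ we have $\sqrt N\le q$, so $\mu\le19K^2q$. Together with Corollary 1, this gives the following.

**Corollary 2.** *Let $M^*$ be the least $M$ for which $(N,M)$ is achievable up to polarity. For composite $N$,*
$$N/p\le M^*\le19K^2N/p ,$$
*and $M^*\ge KN/p$ if $2K\le p$. For fixed $K$ and any sequence of lengths $N\to\infty$, we have $M^*=o(N)$ if and only if $p\to\infty$. The same statements hold for the pairs $(M,N)$.*

### 4.2. Robustness

Let $\mathcal H$ be polarized, and restrict the signals to a compact subset of $\mathcal X(\mathcal H)$. The measurement map is then a homeomorphism onto its image. Consider the decoder that picks a signal of this set with the closest measurements. Its error tends to zero uniformly as the perturbations of the signals and of the measurements tend to zero. We prove no rate for this convergence.

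## 5. Construction of the Separating Map

If $\mu\ge N$, the identity map proves Theorem 1. We therefore assume $\mu<N$, which gives $N>14K^2q$.

The pairs to be separated form a directed graph. We first apply a generic polynomial map, which leaves each point with few unseparated neighbors. We then cover the remaining edges by classes on which the ratio of the two filters is nearly constant. Each class has no cycles, so one real function separates all its edges. Finally, few of these functions are active at any point, so they can be compressed together.

We use the standard dimension theory of semialgebraic sets [12] and two further results.

- **Brumfiel [13].** A closed semialgebraic equivalence relation on a compact semialgebraic set is the fiber relation of a continuous semialgebraic map into a Euclidean space.
- **Ostrand [14].** Every open cover of a metric space of covering dimension at most $d$ is refined by a cover made of $d+1$ discrete families of open sets. A family is *discrete* if every point has a neighborhood meeting at most one member.

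For semialgebraic sets, covering dimension equals semialgebraic dimension.

### 5.1. Signals with Sparse Spectra

Let $t=(2K^2+K)q$, and let $Lz$ consist of the first $t$ samples of $z$. By a Vandermonde argument, $Lv=0$ and $s(v)\le t$ imply $v=0$.

**Lemma 2.** *Suppose that $a,a'\in\Sigma$, $a*z=a'*z'$, $Lz=Lz'$ and $z\ne z'$. Then $a\ne a'$ and $s(z)>2K^2q$.*

*Proof.* We have $s(z-z')>t$. If $a=a'$, Lemma 1 would give $s(z-z')\le(K-1)q$, a contradiction. Moreover, $Z'$ vanishes wherever $Z=0$ and $A'\neq0$. Hence $t<s(z-z')\le s(z)+(K-1)q$. ∎

### 5.2. Ratios of Filters

Let
$$\Lambda=\{(a,a')\in(\Sigma\cup\{0\})^2:\ \|a\|^2+\|a'\|^2=1\}.$$
This is a compact semialgebraic set of dimension $2K-1$. Write $(a,a')\sim(b,b')$ if $a*b'=a'*b$.

Since $N>14K^2q$, Lemma 1 gives the following fact:

(★) *The convolution of two nonzero vectors with at most $2K^2$ taps each is nonzero.*

If $(a,a')\sim(b,b')\sim(c,c')$, then both $b$ and $b'$ annihilate $a*c'-a'*c$. By (★), this vector is zero. Thus $\sim$ is a closed semialgebraic equivalence relation. Let $\pi$ be the map given by Brumfiel's theorem.

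Let $\Lambda_0\subset\Lambda$ be the compact set on which $a=0$, $a'=0$ or $a+a'=0$. By (★), each of these three conditions is preserved by $\sim$. Hence $\pi(\Lambda\setminus\Lambda_0)=\pi(\Lambda)\setminus\pi(\Lambda_0)$, and
$$Y=\pi(\Lambda\setminus\Lambda_0)\times(0,2]$$
is a locally compact semialgebraic set of dimension at most $2K$.

### 5.3. A Generic Polynomial Map

For $(a,a')\in\Lambda$, let $a/a'$ be the real vector whose DFT is $A/A'$ where $A'\ne0$, and zero elsewhere. Let $\mathcal T$ be the family of affine maps
$$z\mapsto(a/a')*z+w,\qquad(a,a')\in\Lambda,\quad w\in\mathbb R^N,\quad s(w)\le Kq .$$
The set $\{w\in\mathbb R^N:s(w)\le k\}$ is a finite union of subspaces of dimension at most $k$. So $\mathcal T$ is a semialgebraic family of dimension at most $3Kq$. By Lemma 1, if $(a,a')\in\Lambda$, $a'\ne0$ and $a*z=a'*z'$, then $z'=Tz$ for some $T\in\mathcal T$.

Put
$$R=\big\lceil\sqrt{N/(6K)}\,\big\rceil\ge2,\qquad m=9Kq+\lfloor N/R\rfloor+1 .$$
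A *$j$-tree* is a sequence of distinct points $z_0,\dots,z_j\in\mathbb R^N$ in which each point after the first is the image of an earlier one under a map in $\mathcal T$. It is *forbidden* if either

- $j=R$, or
- $1\le j<R$ and $s(z_0)\le6Kqj$.

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^N\to\mathbb R^m$ of degree at most $R$. The norm of a polynomial is the sum of the Euclidean norms of its coefficients.

**Lemma 3.** *There are $f\in\mathcal P$ and $\eta>0$ such that no $\tilde f\in\mathcal P$ with $\|\tilde f-f\|<\eta$ is constant on a forbidden tree.*

*Proof.* The forbidden $j$-trees form a semialgebraic set. Its dimension is at most $N+3KqR<mR$ if $j=R$, and at most $9Kqj<mj$ otherwise.

Polynomials of degree at most $R$ interpolate arbitrary values at $R+1$ distinct points. The maps that are constant on a given $j$-tree therefore form a subspace of codimension $mj$ in $\mathcal P$.

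Consequently, the maps that are constant on some forbidden tree form a semialgebraic set of dimension less than $\dim\mathcal P$. Its closure has the same dimension. Choose $f$ outside this closure. ∎

### 5.4. The Remaining Conflicts

Let $S$ be the unit sphere of $\mathbb R^N$. Define $E\subset S\times S$ as the set of pairs $(z,z')$ such that
$$z\ne z',\qquad Lz=Lz',\qquad f(z)=f(z'),$$
and $a*z=a'*z'$ for some *witness* $(a,a')\in\Lambda\setminus\Lambda_0$. We regard $(z,z')$ as a directed edge with *tail* $z$, and define
$$\psi(z,z')=\big(\pi(a,a'),\ \|z-z'\|\big)\in Y .$$

**Lemma 4.** *The map $\psi:E\to Y$ is well defined and continuous, and preimages of compact sets are compact.*

*Proof.* Let $(a,a')$ be a witness of an edge $(z,z')$. Let $(b,b')\in\Lambda$ be any pair with $b*z=b'*z'$. Then
$$(a*b'-a'*b)*z=0 .$$
The vector in parentheses has at most $2K^2$ taps, and $s(z)>2K^2q$ by Lemma 2. Lemma 1 gives $(a,a')\sim(b,b')$, so $\psi$ is well defined.

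If a sequence of edges converges to the edge $(z,z')$, every limit point of their witnesses is such a pair $(b,b')$. This proves continuity.

Now take a sequence of edges whose images lie in a compact subset of $Y$. Along a subsequence, the edges converge in $S\times S$ and their witnesses converge in $\Lambda$. The images converge in $Y$, so the limiting endpoints are distinct and the limiting witness lies outside $\Lambda_0$. The limit is thus an edge, and its image lies in the compact set. ∎

An *$R$-walk* in a set of pairs is a sequence $z_0,\dots,z_R$ whose consecutive pairs all belong to the set. Repetitions are allowed. The next lemma is where the exclusion of opposite filters is needed.

**Lemma 5.** *Every $y\in Y$ has a compact neighborhood $B$ such that $\psi^{-1}(B)$ has no $R$-walk.*

*Proof.* By Lemma 4, walks over neighborhoods shrinking to $y$ would have a limit walk in $\psi^{-1}(y)$. It suffices to exclude the latter.

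The map $f$ is constant on such a walk. If the vertices are distinct, they form a forbidden $R$-tree, contrary to Lemma 3. Otherwise the walk contains a cycle, which we relabel as $z_0,\dots,z_{r-1},z_r=z_0$, with $r$ distinct vertices and $2\le r\le R$.

Let $(a_i,a_i')$ be a witness of $(z_i,z_{i+1})$. These witnesses are all equivalent. At a frequency where no $A_i'$ vanishes, the ratios $A_i/A_i'$ therefore have a common value $J$, and $Z_{i+1}=JZ_i$. At that frequency, either $Z_0=0$ or $J^r=1$.

Hence every frequency in the support of $Z_0$ is a zero of some $A_i'$, or of $A_0-\zeta A_0'$ for some $\zeta$ with $\zeta^r=1$.

None of the vectors $a_0-\zeta a_0'$ is zero. Indeed, $a_0$ and $a_0'$ are real and nonzero, so this would force $\zeta=\pm1$. Lemma 2 excludes $\zeta=1$, and the definition of a witness excludes $\zeta=-1$. Lemma 1 now gives
$$s(z_0)\le r(K-1)q+r(2K-1)q\le6Kq(r-1).$$
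So $z_0,\dots,z_{r-1}$ is a forbidden $(r-1)$-tree on which $f$ is constant, again contrary to Lemma 3. ∎

Apply Ostrand's theorem to the interiors of these neighborhoods, and take closures. We obtain a cover of $Y$ by compact sets $B_\beta$, arranged in $2K+1$ discrete families. The cover is countable because $Y$ is separable. The *classes* $C_\beta=\psi^{-1}(B_\beta)$ are compact, cover $E$, and have no $R$-walk. We discard the empty ones.

Measure the distance between two pairs by the larger of the distances between their components. For each $\beta$, there is $d_\beta\in(0,1]$ such that

- $\|z-z'\|\ge d_\beta$ for all $(z,z')\in C_\beta$;
- $\operatorname{dist}(C_\beta,C_\gamma)\ge d_\beta$ for all $\gamma\ne\beta$ in the same family.

The first condition follows from compactness. If the second could not be met, edges from other classes of the family would converge to an edge of $C_\beta$. Since $\psi$ is continuous, this would contradict discreteness.

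### 5.5. One Function per Class

Infinitely many classes may accumulate, so their tails must be thickened with care.

**Lemma 6.** *There are open sets $U_\beta\subseteq S$, containing the tails of $C_\beta$, such that each $z\in S$ lies in at most $R-1$ of the sets of any one family.*

*Proof.* Put
$$\varepsilon_\beta=\frac{\eta}{R}\left(\frac{d_\beta}{3\sqrt N+6}\right)^{R}.$$
Let $U_\beta$ be the set of $z\in S$ for which some $T\in\mathcal T$ satisfies
$$\operatorname{dist}\big((z,Tz),C_\beta\big)<d_\beta/3\qquad\text{and}\qquad\|f(Tz)-f(z)\|<\varepsilon_\beta .$$
This is a union of open sets, one for each $T$, and it contains the tails of $C_\beta$.

Suppose that $z$ lies in $U_\beta$ for $R$ indices of one family. Let $y_\beta$ be the corresponding points $Tz$. They have norm less than $2$, and the triangle inequality gives
$$\|y_\beta-z\|\ge d_\beta/3,\qquad\|y_\beta-y_\gamma\|\ge\max\{d_\beta,d_\gamma\}/3\quad(\gamma\ne\beta).$$
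In particular, $z$ and the points $y_\beta$ form an $R$-tree.

For each of the $R$ indices, define
$$\ell_\beta(x)=\prod_y\frac{\langle x-y,\ y_\beta-y\rangle}{\|y_\beta-y\|^2},$$
where $y$ runs over the other $R$ points of the tree. This polynomial equals $1$ at $y_\beta$ and $0$ at the other points. Each factor has norm at most $(3\sqrt N+6)/d_\beta$, and the norm is submultiplicative. Therefore
$$\tilde f=f+\sum_\beta\ell_\beta\cdot\big(f(z)-f(y_\beta)\big)$$
satisfies $\|\tilde f-f\|<\eta$. But $\tilde f$ is constant on the tree, contrary to Lemma 3. ∎

**Lemma 7.** *For each $\beta$, there is a Lipschitz function $u_\beta:S\to[0,\infty)$ that vanishes outside $U_\beta$ and satisfies $u_\beta(z)\ge u_\beta(z')+1$ for all $(z,z')\in C_\beta$.*

*Proof.* By compactness, we can choose $\delta>0$ so that the closed $\delta$-neighborhood of $C_\beta$ in $S\times S$ has no $R$-walk and has all its tails in $U_\beta$. Put $\chi=\max\{0,1-\operatorname{dist}(\cdot,C_\beta)/\delta\}$, and define
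$$v_0=0,\qquad v_{i+1}(z)=\max_{z'\in S}\ \chi(z,z')\big(1+v_i(z')\big).$$
Each $v_i$ is Lipschitz and vanishes outside $U_\beta$. Expanding the recursion gives
$$v_i(z_0)=\max_{z_1,\dots,z_i\in S}\ \sum_{j=1}^{i}\ \prod_{k=1}^{j}\chi(z_{k-1},z_k).$$
Every product with $j=R$ vanishes, so $v_R=v_{R-1}$. Take $u_\beta=v_R$. On $C_\beta$ we have $\chi=1$, and hence $u_\beta(z)\ge1+v_{R-1}(z')=1+u_\beta(z')$. ∎

### 5.6. Proof of Theorem 1

At each point of $S$, at most $\nu=(2K+1)(R-1)$ of the functions $u_\beta$ are nonzero. Choose distinct numbers $\tau_\beta\in[0,1]$, and weights $\lambda_\beta>0$ with
$$\sum_\beta\lambda_\beta\big(\sup u_\beta+\operatorname{Lip}u_\beta\big)<\infty .$$
Then
$$G(z)=\sum_\beta\lambda_\beta\,u_\beta(z)\,\big(1,\tau_\beta,\dots,\tau_\beta^{2\nu-1}\big)$$
is a Lipschitz map from $S$ to $\mathbb R^{2\nu}$.

The difference $G(z)-G(z')$ is a combination of at most $2\nu$ distinct Vandermonde columns. It vanishes only if $u_\beta(z)=u_\beta(z')$ for every $\beta$. By Lemma 7, $G$ separates the endpoints of every edge of $E$.

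Set $g(0)=0$. For $z\ne0$, write $\bar z=z/\|z\|$ and set
$$g(z)=\|z\|\,\big(1,\ L\bar z,\ f(\bar z),\ G(\bar z)\big).$$
This map is Lipschitz, since it is the positively homogeneous extension of a Lipschitz map on $S$.

Suppose that $g(z)=g(z')$ and $a*z=a'*z'$, where $z\ne z'$, $a,a'\in\Sigma$ and $a'\ne-a$. Then $\|z\|=\|z'\|>0$. The pair $(\bar z,\bar z')$ is an edge of $E$, with a rescaling of $(a,a')$ as witness. But $G(\bar z)=G(\bar z')$, a contradiction.

Finally, $N/R\le\sqrt{6KN}$ and $2\nu\le6K(R-1)\le\sqrt{6KN}$. The number of coordinates of $g$ is therefore
$$1+t+m+2\nu\ \le\ 2+(2K^2+10K)q+2\sqrt{6KN}\ \le\ 14K^2q+5\sqrt{KN}.$$
Padding with zeros gives a map into $\mathbb R^\mu$. ∎

## 6. Conclusions

The $2N$ bound of [1] holds for all fixed continuous distributed sensors. When $K^2/p\to0$, however, it is caused only by the confusion of $h$ with $-h$. Once that confusion is allowed or ruled out, the optimal total is $N+o(N)$. For fixed $K$ and composite $N$, a sensor whose partner sends everything needs $\Theta(N/p)$ measurements for recovery up to polarity.

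Several gaps remain. For composite $N$ with $2K\le p$, our bounds on $M^*$ differ by a factor of at most $19K$. For prime $N\ge2K$, they give only $K\le M^*\le14K^2+5\sqrt{KN}$. We also do not know whether explicit sensors with efficient decoders and useful noise bounds can reach these rates.
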